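# Optimal Regret for Noiseless Bayesian Optimization with Objective Bounds under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective bound conditional Gaussian process (OBCGP) lets Bayesian optimization use a bound on the optimal value, but its existing regret guarantee has the same rate as the classical guarantee without a bound. In this paper, we determine how much such a bound is worth. We assume noiseless observations and an OBCGP prior with a known kernel and a fixed conditioning point whose value has finite variance. Suppose that the optimal value is known to lie in an interval of width $\Delta\le1$. For a Matérn kernel of any smoothness $\nu>0$ on any compact subset of $[0,1]^d$, a modified upper confidence bound rule has expected cumulative regret
$$O\big(\log^{d/(2\nu)}(e+n\Delta^2)\big)$$
after $n$ queries. On the full cube, with a worst-case placement of the interval, we prove a matching lower bound for every strategy. In that setting, bounded expected regret is attainable exactly when $\Delta=O(n^{-1/2})$. The rule also adapts to an upper bound of unknown accuracy, at the cost of a polylogarithmic factor inside the logarithm. Some cost is unavoidable when the horizon is unknown.

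## 1. Introduction

Bayesian optimization (BO) searches for the maximum $f^*$ of an expensive function $f$ by alternating between fitting a surrogate and maximizing an acquisition function. The usual surrogate is a Gaussian process (GP), and the upper confidence bound (UCB) is among the best understood acquisition functions (Srinivas et al., 2010). The user often knows roughly how large $f^*$ is without knowing where it is attained. Wang et al. (2016) tuned the UCB using an estimate of $f^*$. Nguyen and Osborne (2020) and Wang et al. (2025) built a known optimum or bound into the surrogate.

Jeong and Kim (2021) introduced the objective bound conditional Gaussian process (OBCGP) for this purpose. Their Theorem 1 concerns noiseless observations on a finite domain $\Omega$, under a balance assumption on a latent posterior. It bounds the cumulative regret of the OBCGP-UCB by $O(\sqrt{n\eta_n\log(|\Omega|n/\delta)})$ with probability $1-\delta$, where $\eta_n$ is the maximum information gain. As they note, this is also the classical rate of the GP-UCB, which uses no bound.

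Sharper noiseless rates are now available. For objectives in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel, Iwazaki (2025a) obtained regret $\tilde O(n^{1-\nu/d})$ for $1/2<\nu<d$ and bounded regret for $\nu>d$. Liu (2026) proved boundedness at $\nu=d$. For objectives drawn from the prior, Iwazaki (2025a) observed that the rates of that paper carry over with an extra factor $\sqrt{\log n}$, and asked whether constant regret is possible. Fast convergence with high probability is known for smooth paths with a nondegenerate maximum (de Freitas et al., 2012) and for Brownian motion (Grill et al., 2018). In finite-armed bandits, knowing the best mean and a lower bound on the gap gives bounded regret (Bubeck et al., 2013). We are not aware of a result showing how the accuracy of an objective bound affects the optimal regret under a GP prior.

In this paper, we answer this question for noiseless optimization on the cube under a known Matérn prior. Locating $f^*$ in an interval of width $\Delta\le 1$ leads to an optimal expected regret of order $\log^{d/(2\nu)}(e+n\Delta^2)$, in the worst case over valid intervals. In particular, a known optimal value makes the expected regret of an infinite run finite, for every $\nu$ and $d$.

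Our rule modifies the OBCGP-UCB in three ways. It queries the conditioning point first, uses a slightly nonlinear exploration bonus, and increases this bonus when the best observation falls short of the bound. For any stationary kernel on a finite domain, its regret after the first query retains the order stated by Jeong and Kim (2021). This holds without their balance assumption, and even if the supplied bound is false.

## 2. Methodology

### 2.1. Review of the OBCGP

Let $\Omega\subseteq[0,1]^d$ be compact, possibly finite. Let $k$ be a known continuous stationary kernel, scaled so that $k(x,x)=1$. For a fixed $x_M\in\Omega$, the OBCGP prior is
$$f(x)=Y\,k(x,x_M)+g(x),\tag{1}$$
where $g$ is a centered GP with covariance $k(x,x')-k(x,x_M)k(x_M,x')$, independent of $Y=f(x_M)$. Jeong and Kim (2021) give $Y$ a shifted exponential or a scaled beta distribution. We allow any distribution with $EY^2<\infty$. The choice $Y\sim N(0,1)$ gives the standard GP.

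A query $x_i$ reveals $f(x_i)$ exactly. We write $f^*=\max_\Omega f$, $r_i=f^*-f(x_i)$, and $R_n=\sum_{i\le n}r_i$.

Let $\mathcal N(s)$ be the smallest size of an $s$-net of $\Omega$ for $\rho(x,x')=\sqrt{2-2k(x,x')}$. We assume that, for known constants $H\ge D\ge1$,
$$\log\mathcal N(s)\le h(s):=H+D\log(1/s),\qquad 0<s\le1.\tag{2}$$
Then $f$ has a continuous version, which we use. For finite $\Omega$, one can always take $D=1$ and $H=\max(1,\log|\Omega|)$. Our main upper bound uses the following condition.

**Assumption 1.** For some $\nu>0$, the kernel has a spectral density satisfying $\hat k(\omega)\le C(1+|\omega|^2)^{-\nu-d/2}$. If $\nu\le d$, it also satisfies $\hat k(\omega)\ge c(1+|\omega|^2)^{-\nu-d/2}$ with $c>0$.

The Matérn kernel satisfies both inequalities with its own smoothness $\nu$. The squared exponential kernel satisfies Assumption 1 for every $\nu>d$. Under Assumption 1, $\rho(x,x')^2\le C|x-x'|^{\min(\nu,2)}$, so we can and do choose $H$ and $D$ depending only on $k$ and $d$. We put $\alpha=d/(2\nu)$.

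### 2.2. Objective Bounds

Before the first query, the user supplies a real *target* $v$ and a deterministic *tolerance* $\Delta\in[0,\infty]$. The pair is *valid* if $f^*\le v+\Delta$ almost surely. The target may depend on $f$ in an arbitrary and unknown way. Define
$$\bar\Delta=\min(\Delta,1),\qquad \zeta=\min\{(v-f^*)^+,1\}.$$
The algorithm does not know the overshoot $\zeta$.

**Case 1. An interval: $l\le f^*\le l+\Delta$.** We take $v=l$, so $\zeta=0$. An exactly known optimum corresponds to $\Delta=0$, and a lower bound alone to $\Delta=\infty$.

**Case 2. An upper bound of unknown accuracy: $f^*\le u$.** We take $v=u$ and $\Delta=0$, so $\zeta\le u-f^*$.

## 3. Inference

Our first query is $x_1=x_M$. It reveals $Y$, so no variational approximation is needed. Let $\mu_i$ and $\sigma_i^2$ be the usual noiseless GP posterior mean and variance computed from the first $i$ observations, with $\sigma_0\equiv1$.

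Call a strategy *blind* if $x_1=x_M$ and each later query is a function of the earlier observations only. Under a blind strategy, the conditional law of $f$ after $i\ge1$ queries is exactly the GP posterior. A strategy that reads $v$ need not have this property. We therefore begin with two facts about blind strategies.

For $b\ge0$, define the bonus
$$w_b(s)=A\,s\sqrt{b+h(s)}\quad(0<s\le1),\qquad w_b(0)=0,$$
where $A$ is a universal constant specified in Supplement A. Because $H\ge D$, the bonus is increasing in $s$.

**Lemma 1.** *For any blind strategy and $b\ge0$, with probability at least $1-e^{-b}/3$,*
$$|f(x)-\mu_i(x)|\le w_b(\sigma_i(x))\qquad\text{for all }i\ge1,\ x\in\Omega .$$

**Lemma 2.** *For any blind strategy, $i\ge1$ and $b\ge0$, let $\xi=\big(f^*-\max_\Omega\{\mu_i+w_b(\sigma_i)\}\big)^+$. Then, for every $t\in[0,\infty]$,*
$$E[\xi\,\mathbf 1\{\xi\le t\}]\le\min(t,1)^2e^{-b}.$$

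Lemma 2 explains the quantity $n\Delta^2$. Once the best observation is within $\Delta$ of $f^*$, an overlooked maximum costs at most $\Delta$ per query, and the probability of a shortfall of this size is $O(\Delta)$.

## 4. Acquisition Function

For $m\ge0$, *epoch* $m$ consists of the queries $2^m<i\le2^{m+1}$. Put
$$f_m^+=\max_{i\le2^m}f(x_i),\qquad\theta_m=\frac{2^{-m/2}}{m+1}.$$
We call $m$ a *miss* if $f_m^+<v-\theta_m$. Let $S_m$ be the set of misses in $\{0,\dots,m\}$, which is known at the start of epoch $m$. For a finite set $S=\{j_1<\dots<j_q\}$ of nonnegative integers, let
$$L(S)=\sum_{a=1}^q\log(1+j_a-j_{a-1}),\qquad j_0=-1,\quad L(\emptyset)=0.$$

Fix $\delta\in(0,1]$. The *target-checked UCB* (OBCGP-TUCB) queries $x_1=x_M$ and then, in epoch $m$,
$$x_i=\arg\max_{x\in\Omega}\ \mu_{i-1}(x)+w_{b_m}(\sigma_{i-1}(x)),\tag{3}$$
$$b_m=\log(1/\delta)+2\log(1+2^m\bar\Delta^2)+6L(S_m).\tag{4}$$
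Ties are broken lexicographically. The rule uses all past observations and does not need the horizon.

## 5. Regret Bounds

We first give a guarantee that requires neither Assumption 1 nor a valid target.

**Theorem 1.** *Assume Eqs.(1) and (2), and let $v$ and $\Delta$ be arbitrary. With probability at least $1-\delta$, the OBCGP-TUCB satisfies, for all $n$,*
$$R_n-R_1\le2A\sqrt{H+\log(1/\delta)+(D+8)\log(2n)}\ \sum_{i=1}^n\sigma_{i-1}(x_i).$$
*The sum is at most $\sqrt{3\min(n,|\Omega|)\,\eta_n}$, where $\eta_n=\max_{X\subseteq\Omega,\,|X|\le n}\frac12\log|\mathbf I+K(X,X)|$ and $K(X,X)$ is the kernel matrix.*

On a finite domain, this recovers the order in Theorem 1 of Jeong and Kim (2021), with a larger numerical constant and no balance assumption. The first query costs $R_1\le2\max(-Y,0)+\max_\Omega g$. Our main result shows what a valid target adds.

**Theorem 2.** *Assume Eq.(1) and Assumption 1, and let $(v,\Delta)$ be valid. For the OBCGP-TUCB, there is a random variable $W\ge0$ with $EW\le C$ such that, almost surely,*
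$$R_n\le W\log^{\alpha}\!\big(e+n\bar\Delta^2+n\zeta^2\log^3(en)\big)\qquad\text{for all }n\ge1.$$
*The constant $C$ depends only on $k,d,\nu,\delta$ and $EY^2$. In particular, it does not depend on $\Omega$, $\Delta$, or how $v$ is generated.*

One may take $\delta=1$ in Theorem 2. In Case 1, the theorem gives
$$ER_n\le C\log^{\alpha}(e+n\bar\Delta^2),$$
and hence $E\sum_{i=1}^\infty r_i\le C$ when $f^*$ is known. In Case 2, a slack $u-f^*\le\varepsilon$ gives $ER_n\le C\log^\alpha(e+n\varepsilon^2\log^3(en))$, without knowledge of $\varepsilon$. For the squared exponential kernel, these statements hold with arbitrarily small $\alpha>0$. By Markov's inequality, $W$ can be replaced by $C/\delta'$ with probability $1-\delta'$, simultaneously for all $n$.

The next theorem applies to all strategies, including randomized strategies that know how the bound is generated.

**Theorem 3.** *Assume Eq.(1), with $\Omega=[0,1]^d$ and a Matérn kernel of smoothness $\nu>0$.*

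*(a) There is $c>0$, depending only on the prior, with the following property. Let $n\ge1$ and $\Delta\in[0,1]$, and let $l=f^*-\Delta U$ with $U$ uniform on $[0,1]$ and independent of $f$. Every strategy that is given $l$, $\Delta$ and $n$ satisfies*
$$ER_n\ge c\log^{\alpha}(e+n\Delta^2).$$

*(b) Every strategy that is given only an upper bound $u$, and neither its accuracy nor the horizon, satisfies $\sup_n\sup_uER_n=\infty$. The inner supremum is over random variables $u$ with $f^*\le u\le f^*+n^{-1/2}$.*

Theorems 2 and 3(a) show that, for every Matérn kernel on the cube,
$$\inf_{\text{strategies}}\ \sup_{l:\ l\le f^*\le l+\Delta}ER_n\ \asymp\ \log^{d/(2\nu)}(e+n\bar\Delta^2),$$
uniformly in $n\ge1$ and $\Delta\in[0,\infty]$. Thus an interval of width $O(n^{-1/2})$ is as useful as the exact optimum, up to constants. An interval of width $n^{-a}$ with fixed $a<1/2$ leaves the order at $\log^\alpha n$. Theorem 3(b) shows that the factor $\log^3(en)$ in Theorem 2 cannot be replaced by a constant for a rule that does not know the horizon.

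The proofs are given in the Supplementary Materials.

## 6. Conclusion

For noiseless optimization on the cube under a Matérn OBCGP prior, we found the optimal order of the expected regret jointly in the horizon and the width of the objective bound. A UCB rule attains this order by comparing its best observation with the bound at dyadic times.

Our guarantees concern this modified rule, with the kernel and $x_M$ held fixed. They do not cover re-estimating these parameters during the run, and the constants may grow quickly with $d$. The exact cost of adapting to an upper bound of unknown accuracy remains open, as does the noisy case.

# Supplementary Materials

The constants $c,C>0$ may change from line to line and have the dependence allowed in the theorem being proved.

## A. Proofs of Lemmas 1 and 2

Fix a blind strategy, and let $\mathcal F_i$ be generated by its first $i\ge1$ observations. Given $\mathcal F_i$, the process $f-\mu_i$ is centered Gaussian, and the standard deviations of its increments are bounded by $\rho$. In particular, $|\sigma_i(x)-\sigma_i(x')|\le\rho(x,x')$.

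We use three standard facts (Bogachev, 1998; Boucheron et al., 2013). Chaining was earlier applied to UCB rules by Contal et al. (2015).

* **Dudley's bound.** If $0<s\le1$ and $\sigma_i\le3s$ on an $\mathcal F_i$-measurable set $T$, then, for a universal constant $A_0$,
$$E\Big[\sup_T|f-\mu_i|\,\Big|\,\mathcal F_i\Big]\le C\int_0^{3s}\sqrt{\log(2\mathcal N(y))}\,dy\le A_0s\sqrt{h(s)}.\tag{5}$$
The second inequality follows from Eq.(2) and $H\ge D\ge1$.
* **Concentration.** Let $Z$ be the finite supremum of a Gaussian process, or of its absolute value, with variances at most $\sigma^2$. Then $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2\sigma^2/2}$.
* **Log-concavity.** The distribution function of such a supremum is log-concave, because Gaussian measures are log-concave.

Set $A=2e(A_0+8)$, $s_j=e^{-j}$, and $h_j=h(s_j)\ge1+j$. Also set
$$y_j=(A_0+8)s_j\sqrt{b+h_j},\qquad p_j=e^{-b-3h_j}.$$
For $s_{j+1}<s\le s_j$, we have $w_b(s)\ge2y_j$.

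**Proof of Lemma 1.** Fix $j\ge0$ and a point $z$ of a minimal $s_j$-net. Let $\tau$ be the first $i\ge1$ with $\sigma_i(z)\le2s_j$. Define
$$Z=\sup_{\rho(x,z)\le s_j}|f(x)-\mu_\tau(x)|$$
if $\tau<\infty$, and $Z=0$ otherwise. On this ball, $\sigma_\tau\le3s_j$. Conditioning at time $\tau$ and applying Eq.(5) and concentration gives
$$Ee^{\lambda Z}\le\exp\big(\lambda A_0s_j\sqrt{h_j}+9\lambda^2s_j^2/2\big),\qquad\lambda\ge0.$$
Apply Markov's inequality to $e^{\lambda Z}$ and Doob's inequality to the submartingale $e^{\lambda E[Z|\mathcal F_i]}$. Each of $Z$ and $\sup_iE[Z|\mathcal F_i]$ then exceeds $y_j$ with probability at most $e^{-64(b+h_j)/18}\le p_j$. The union of these events over $j$ and $z$ has probability at most
$$\sum_j2e^{h_j}p_j\le\frac{2e^{-b}}{e^2-1}<\frac{e^{-b}}3.$$

Outside this union, suppose that $\sigma_i(x)\le s_j$, and choose a net point $z$ with $\rho(x,z)\le s_j$. Then $\tau\le i$, and so
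$$|f(x)-\mu_i(x)|\le|f(x)-\mu_\tau(x)|+\big|E[f(x)-\mu_\tau(x)|\mathcal F_i]\big|\le Z+E[Z|\mathcal F_i]\le2y_j.$$
Choose $j$ with $s_{j+1}<\sigma_i(x)\le s_j$, or let $j\to\infty$ if $\sigma_i(x)=0$. ∎

**Proof of Lemma 2.** Condition on $\mathcal F_i$, and put $u_*=\max_\Omega\{\mu_i+w_b(\sigma_i)\}$. For each nonempty set $T_j=\{x:s_{j+1}<\sigma_i(x)\le s_j\}$, let $M_j=\sup_{T_j}f$.

On $T_j$ we have $\mu_i\le u_*-2y_j$, so Eq.(5) gives $EM_j\le u_*-16s_j\sqrt{b+h_j}$. By concentration,
$$P(M_j>u_*-s_j+y)\le p_je^{-y^2/2},\qquad y\ge0.$$
In particular, $E(M_j-u_*)^+\le2p_j$, and the distribution function $F_j$ of $M_j$ satisfies $F_j(u_*-s_j)\ge1-p_j\ge1/2$. For finite $t$, concavity of $\log F_j$ gives
$$F_j(u_*+t)-F_j(u_*)\le\log\frac{F_j(u_*+t)}{F_j(u_*)}\le\frac t{s_j}\log\frac{F_j(u_*)}{F_j(u_*-s_j)}\le\frac{2tp_j}{s_j}.$$

Almost surely, $f=\mu_i\le u_*$ on $\{\sigma_i=0\}$. Hence $\xi>0$ implies that $f^*=M_j$ for some $j$. Since $\sum_j2p_j/s_j\le e^{-b}$, we obtain $E\xi\le e^{-b}$ and $P(0<\xi\le t)\le te^{-b}$. The first bound handles $t\ge1$, and the second handles $t<1$. ∎

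## B. Dependence on the Target and Proof of Theorem 1

The target affects the run only through the set of misses. We take a union bound over this set, with $2L(S)$ playing the role of a code length in Kraft's inequality. Since $\log2\le\log(1+a)\le a\log2$ for integers $a\ge1$,
$$|S|\log2\le L(S)\le(1+\max S)\log2,\tag{6}$$
with the convention $\max\emptyset=-1$. Summing over the successive gaps of $S$ gives
$$\sum_{S\text{ finite}}e^{-2L(S)}=\sum_{q\ge0}(\pi^2/6-1)^q<3.\tag{7}$$
The sequence $b_m$ is nondecreasing, and Eq.(6) implies
$$b_m\le\log(1/\delta)+8(m+1)\log2.\tag{8}$$
For $i$ in epoch $m$, define the shortfall $\xi_i=\big(f^*-\max_\Omega\{\mu_{i-1}+w_{b_m}(\sigma_{i-1})\}\big)^+$.

**Lemma 3.** *There is a random variable $\Gamma\ge0$ with $P(\Gamma>y)\le e^{-y}$ for $y\ge0$ such that, almost surely, for all $m$ and all $i$ in epoch $m$,*
$$r_i\le\xi_i+2w_{\Gamma+b_m}(\sigma_{i-1}(x_i)).\tag{9}$$
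*If $\Gamma\le\log(1/\delta)$, then $r_i\le2w_{b_m}(\sigma_{i-1}(x_i))$. If $(v,\Delta)$ is valid, then $\Xi=\sum_{i\ge2}\xi_i$ satisfies $E\Xi\le34$.*

**Proof.** For each fixed finite $S$, let $\pi_S$ be the rule in Eqs.(3) and (4) with $S\cap[0,m]$ in place of $S_m$. This strategy is blind, and we mark its quantities by a superscript $S$. The actual run coincides with $\pi_{S_m}$ through the end of epoch $m$.

Let $\Gamma$ be the smallest $y\ge0$ such that
$$|f-\mu_i^S|\le w_{y+2L(S)}(\sigma_i^S)\quad\text{on }\Omega,\text{ for all }S\text{ and all }i\ge1.$$
Lemma 1 and Eq.(7) give the tail bound. In the actual run, Eq.(3) yields
$$r_i\le\xi_i+w_{b_m}(\sigma_{i-1}(x_i))+w_{\Gamma+2L(S_m)}(\sigma_{i-1}(x_i)),$$
which implies Eq.(9). If $\Gamma\le\log(1/\delta)$, then $\Gamma+2L(S_m)\le b_m$, and therefore $\xi_i=0$. This proves the second claim.

Now suppose that $(v,\Delta)$ is valid, and fix $m$. For $S\subseteq\{0,\dots,m\}$, put $t(S)=\Delta+\theta_j$, where $j$ is the largest element of $\{0,\dots,m\}\setminus S$. Put $t(S)=\infty$ if there is no such element.

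The acquisition function equals $f$ at observed points. Thus $\xi_i\le f^*-f_m^+\le t(S_m)$, by validity and the definition of a miss. Consequently,
$$\xi_i\le\sum_{S\subseteq\{0,\dots,m\}}\xi_i^S\,\mathbf 1\{\xi_i^S\le t(S)\}.$$
Because $\theta_0=1$ and $\theta_j\le4\theta_{j+1}$, Eq.(6) gives
$$\min(t(S),1)\le\bar\Delta+4^{|S|}\theta_m\le e^{2L(S)}(\bar\Delta+\theta_m).$$
Applying Lemma 2 to each $\pi_S$, we obtain
$$E\xi_i\le\frac{(\bar\Delta+\theta_m)^2}{(1+2^m\bar\Delta^2)^2}\sum_Se^{4L(S)-6L(S)}\le\frac{6\bar\Delta^2}{(1+2^m\bar\Delta^2)^2}+6\theta_m^2.$$
Epoch $m$ has $2^m$ queries. We have $\sum_m2^m\theta_m^2=\pi^2/6$. Also, $y/(1+y)^2\le\min(y,1/y)$ sums to at most 4 along a geometric sequence of ratio 2. Hence $E\Xi\le6(4+\pi^2/6)<34$. ∎

**Proof of Theorem 1.** The event $\Gamma\le\log(1/\delta)$ has probability at least $1-\delta$. By Eq.(8), every $b_m$ used up to time $n$ is at most $b=\log(1/\delta)+8\log(2n)$. Monotonicity of the bonus gives
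$$w_{b_m}(s)\le w_b(\max(s,1/n))\le A(s+1/n)\sqrt{b+H+D\log n}.$$
Sum the second claim of Lemma 3 over $2\le i\le n$. The terms $1/n$ total at most $\sigma_0(x_1)=1$, which proves the first assertion.

The second assertion follows as in Srinivas et al. (2010). The queries with $\sigma_{i-1}(x_i)>0$ are distinct, and so form a set $X$ with $|X|\le\min(n,|\Omega|)$. Adding unit observation noise increases posterior variances. Hence
$$(\log2)\sum_{i\le n}\sigma_{i-1}^2(x_i)\le\sum_{i\le n}\log(1+\sigma_{i-1}^2(x_i))\le\log|\mathbf I+K(X,X)|\le2\eta_n.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## C. Proof of Theorem 2

We bound the number of uncertain queries in one cube, and then the number of nearly optimal cubes. Counting nearly optimal cells follows Munos (2011) and Grill et al. (2018), and Iwazaki (2025b) localized the analysis of the GP-UCB in the noisy case. The determinant argument below adapts a technique from greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Assumption 1 is in force throughout this section.

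**Lemma 4.** *Let $Q$ be a cube of side $a\le1$, and let $s>0$. For any sequence of queries,*
$$\#\{i:x_i\in Q,\ \sigma_{i-1}(x_i)\ge s\}\le\log(1/a)+Ca^ds^{-d/\nu}.$$

**Proof.** Take $J\ge1$ such queries. Let $\mathbf K$ be their kernel matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_J$. Dropping observations increases conditional variances, so $|\mathbf K|\ge s^{2J}$.

The matrix $\mathbf K$ is the Gram matrix of the functions $e_x(\omega)=e^{\mathrm i\omega\cdot x}$ in $L^2(\hat k\,d\omega)$. Let $q=\lfloor\nu\rfloor$ and $J_0=\binom{q+d}d$. For $x$ in a cube with center $z$ and side $a'$, approximate $e_x$ by
$$\mathbf 1\{|\omega|\le1/a'\}\,e^{\mathrm i\omega\cdot z}\sum_{j=0}^q\frac{(\mathrm i\omega\cdot(x-z))^j}{j!}.$$
As $x$ varies, these functions lie in a space of dimension at most $J_0$. Since $q+1>\nu>0$, the squared error is at most
$$C\int\min\{1,(a'|\omega|)^{2q+2}\}\,|\omega|^{-2\nu-d}\,d\omega\le C(a')^{2\nu}.$$
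Dividing $Q$ into $\ell^d$ equal cubes and using the Eckart–Young theorem gives $\sum_{j>J_0\ell^d}\lambda_j\le CJ(a/\ell)^{2\nu}$.

For $j\ge2J_0$, take $\ell=\lfloor(j/(2J_0))^{1/d}\rfloor$. The tail sum is then at least $j\lambda_j/2$, and so
$$\lambda_j\le CJa^{2\nu}j^{-1-2\nu/d}.$$
For $j<2J_0$, the same bound holds with an extra factor $a^{-2\nu}$, because $\lambda_j\le J$. Multiplying these bounds and using $J!\ge(J/e)^J$ yields
$$s^{2J}\le a^{-4\nu J_0}\big(Ca^{2\nu}J^{-2\nu/d}\big)^J.$$
If $J\ge\log(1/a)$, taking $J$th roots gives $s^2\le Ca^{2\nu}J^{-2\nu/d}$, as required. ∎

For a closed cube $Q$, let $3Q$ be the concentric cube with three times the side. By rescaling one fixed smooth function, choose $\phi_Q$ with values in $[0,1]$, equal to 1 on $Q$, and supported in the interior of $3Q$. Whenever the lower spectral bound in Assumption 1 holds, the RKHS norm satisfies
$$\|\phi_Q\|_k^2\le C\int|\hat\phi_Q(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega\le Ca^{-2\nu}\tag{10}$$
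for cubes of side $a\le1$.

The Cameron–Martin space of $g$ consists of the RKHS functions on $\Omega$ that vanish at $x_M$, with the same norm. For such a function $\psi$, the Cameron–Martin theorem (Bogachev, 1998) states that the law of $f+\psi$ has density $\exp(\|\psi\|_kZ-\|\psi\|_k^2/2)$ with respect to the law of $f$. Here $Z$ is standard normal under the latter law.

Let $N(\epsilon)$ be the number of closed cubes in the grid of side $\epsilon^{1/\nu}$ that contain a point $x\in\Omega$ with $f(x)\ge f^*-\epsilon$.

**Lemma 5.** *There are $p\in(1,2]$ and $\kappa<1$, depending only on $d$ and $\nu$, such that $\|N(\epsilon)\|_{L^p}\le C\epsilon^{-\kappa}$ for $0<\epsilon\le1$.*

**Proof.** At most $N_0=C\epsilon^{-d/\nu}$ cubes meet $\Omega$. This settles the case $\nu>d$.

Suppose that $\nu\le d$, and put $\tau=\nu/(4d)$. Let $q_Q$ be the probability that the lexicographically first maximizer of $f$ lies in $3Q$. Then $\sum_Qq_Q\le4^d$.

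For a cube with $x_M\notin3Q$, let $\psi=2\epsilon\phi_Q$. By Eq.(10), $\|\psi\|_k\le C$. If $Q$ is counted in $N(\epsilon)$, then $f+\psi$ reaches $f^*+\epsilon$ in $Q\cap\Omega$ and is at most $f^*$ outside $3Q$. All its maximizers therefore lie in $3Q$. The Cameron–Martin formula and Hölder's inequality give
$$P(Q\text{ is counted})\le q_Q^{1-\tau}e^{\|\psi\|_k^2/(2\tau)}\le Cq_Q^{1-\tau}.$$
At most $4^d$ cubes have $x_M\in3Q$. Summing over cubes and applying Hölder's inequality again gives $EN(\epsilon)\le CN_0^\tau$. Thus
$$EN(\epsilon)^{1+\tau}\le N_0^\tau\,EN(\epsilon)\le CN_0^{2\tau}\le C\epsilon^{-1/2}.$$
Take $p=1+\tau$ and $\kappa=1/2$. ∎

**Lemma 6.** *There is a random variable $V\ge2\|f\|_\infty$ with $\|V\|_{L^p}\le C$ such that, simultaneously for all $B\ge1$ and all query sequences,*
$$\sum_{i\ge1}r_i\,\mathbf 1\{r_i\le4w_B(\sigma_{i-1}(x_i))\}\le VB^\alpha.$$

**Proof.** For $j\ge0$, put $s=c_0e^{-j}/\sqrt{B(j+1)}$ with $c_0\in(0,1)$. Then $B+h(s)\le C\log(e/c_0)B(j+1)$. A sufficiently small constant $c_0$ therefore ensures that $4w_B(s)\le e^{-j-1}$. Hence every query that appears in the sum and has $r_i>e^{-j-1}$ satisfies $\sigma_{i-1}(x_i)\ge s$.

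The queries with $e^{-j-1}<r_i\le e^{-j}$ lie in $N(e^{-j})$ cubes of side $e^{-j/\nu}$. By Lemma 4, the number that appear in the sum is at most
$$N(e^{-j})\big(j/\nu+C(B(j+1))^\alpha\big)\le CN(e^{-j})(j+1)^{1+\alpha}B^\alpha.$$
Applying Lemma 4 to the unit cube with $j=0$ shows that at most $CB^\alpha$ terms have $r_i>1$. Each of these is at most $2\|f\|_\infty$. We may thus take
$$V=C\Big(\|f\|_\infty+\sum_{j\ge0}e^{-j}(j+1)^{1+\alpha}N(e^{-j})\Big).$$
The series has bounded $L^p$ norm by Lemma 5. So does $\|f\|_\infty\le|Y|+\|g\|_\infty$, by $EY^2<\infty$, Eq.(5), and concentration. ∎

**Proof of Theorem 2.** Let $n\le2^{m+1}$ and $B=1+\Gamma+b_m$. By Eq.(9), every $2\le i\le n$ satisfies $r_i\le2\xi_i$ or $r_i\le4w_B(\sigma_{i-1}(x_i))$. Since $r_1\le V$, Lemma 6 gives
$$R_n\le2\Xi+2V(1+\Gamma+b_m)^\alpha.\tag{11}$$
It remains to bound the contribution of the misses to $b_m$.

First use the crude bound in Eq.(8). Put $W_0=1+\Xi+V(1+\Gamma)^\alpha$. Lemmas 3 and 6 and Hölder's inequality give $EW_0\le C$. By Eq.(11),
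$$f^*-f_m^+\le2^{-m}R_{2^m}\le C\,2^{-m}(m+1)^\alpha W_0.$$
The right side is at most $\theta_m/2$ for all $m\ge m_0:=\lceil C'(1+\log W_0)\rceil$, where $C'$ is a sufficiently large constant. Because $EW_0\le C$, the variable $m_0$ has an exponential tail.

If $j\ge m_0$ is a miss, then $f^*-\theta_j/2\le f_j^+<v-\theta_j$. Together with $\theta_j\le1$, this implies $\theta_j<2\zeta$, that is,
$$2^{-j}<4\zeta^2(j+1)^2.\tag{12}$$

By Eq.(6), the misses before $m_0$ contribute at most $m_0\log2$ to $L(S_m)$. If $S_m$ has further elements, let $j$ be the first of them. These elements contribute at most $\log(j+2)+(m-j)\log2$. Using Eq.(12), we obtain in all cases
$$L(S_m)\le m_0\log2+\log\big(1+4(m+2)^3\,2^m\zeta^2\big).$$
For $n$ in epoch $m$, we have $2^m<n$ and $m+2\le C\log(en)$. Thus Eq.(4) yields
$$1+\Gamma+b_m\le C(1+\Gamma+m_0)\log\big(e+n\bar\Delta^2+n\zeta^2\log^3(en)\big).$$
Substituting into Eq.(11) proves the regret bound with
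$$W=2\Xi+CV(1+\Gamma+m_0)^\alpha,$$
and the case $n=1$ follows from $R_1\le V$. Finally, $EW\le C$ by Hölder's inequality, because $V$ is bounded in $L^p$ with $p>1$, and $\Gamma$ and $m_0$ have exponential tails. ∎

## D. Proof of Theorem 3

We represent the randomization of a strategy by an independent seed. Eq.(10) holds for every Matérn kernel.

### D.1. Varying the Height of One Bump

Let $\phi=\phi_Q$, where $3Q\subseteq\Omega\setminus\{x_M\}$. Projecting $g$ on this Cameron–Martin direction gives
$$f=f^\perp+Z\phi,\qquad Z\sim N(0,\|\phi\|_k^{-2})\text{ independent of }f^\perp.$$
Note that $\|\phi\|_k\ge\|\phi\|_\infty=1$.

The function $\Psi(z)=\max_\Omega(f^\perp+z\phi)$ is nondecreasing and 1-Lipschitz, so it does not increase Lebesgue measure. Bounding the density of $Z$ from below on $[-t,t]$ therefore gives
$$P(f^*\in B\mid f^\perp)\ge\tfrac13e^{-t^2\|\phi\|_k^2/2}\,|B|\quad\text{for Borel }B\subseteq[\Psi(-t),\Psi(t)].\tag{13}$$
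The same inequality holds conditionally on $f^\perp$ and the seed.

### D.2. The First Query

We show that $Er_1\ge c$ even if the strategy knows $f^*$. Choose cubes $Q_1,Q_2$ such that $3Q_1,3Q_2$ are disjoint subsets of $\Omega\setminus\{x_M\}$. Choose $t_0$ such that $P(\|f^\perp\|_\infty\le t_0)\ge1/2$ for each of the two decompositions.

Consider the decomposition for $Q_j$ on the event $\|f^\perp\|_\infty\le t_0$. Then Eq.(13), with $t=2t_0+2$, applies to all subsets of $[t_0+1,t_0+2]$. If $f^*$ lies in this interval, every point outside $3Q_j$ has regret at least 1.

Writing $x_1(y)$ for the first query when $f^*=y$, we obtain
$$Er_1\ge c\int_{t_0+1}^{t_0+2}P(x_1(y)\notin3Q_j)\,dy,\qquad j=1,2.$$
The two integrands sum to at least 1, so $Er_1\ge c/2$. A strategy that knows $f^*$ can simulate $l=f^*-\Delta U$. This proves part (a) whenever $n\Delta^2$ is below any fixed constant.

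### D.3. An Unvisited Bump

Fix a cube $Q_0$ with $3Q_0\subseteq\Omega\setminus\{x_M\}$. For a suitable constant $t_1$, the event
$$\mathcal E=\Big\{\|f\|_\infty\le t_1,\ \max_{Q_0}f\le f^*-1\Big\}$$
has probability $p_0>0$. To see this, choose $t$ with $P(\|f\|_\infty\le t)>0$. On this event, $f-(2t+1)\phi_{Q_0}$ belongs to $\mathcal E$ with $t_1=3t+1$, and the shift preserves null sets.

For $M$ a $d$th power of a positive integer, divide $Q_0$ into $M$ equal cubes, each written as $3Q$. The corresponding bumps have disjoint supports, and $\|\phi_Q\|_k^2\le CM^{1/\alpha}$ by Eq.(10).

Let $I$ be an interval of length $\Delta\in(0,1]$, and let $I'\subset I$ be an interval of length $\Delta/2$. Give a strategy the input $f^*+O$, where $O$ is independent and uniform on $I$. Suppose that
$$ER_n\le p_0M/8.\tag{14}$$
On $\mathcal E$, every query in $Q_0$ costs at least 1. Hence, for one of the $M$ bumps $\phi$,
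$$P\big(\mathcal E\text{ occurs and }\phi(x_i)>0\text{ for some }i\le n\big)\le p_0/8.$$

Decompose $f=f^\perp+Z\phi$, and put $f^\circ=\max\{f(x):\phi(x)=0\}$, which is a function of $f^\perp$. Let $\mathcal U_y$ be the event that the strategy with input $y$ makes its first $n$ queries in $\{\phi=0\}$. The runs on $f$ and $f^\perp$ make the same queries up to and including the first one outside this set. Therefore $\mathcal U_y$ is determined by $y$, $f^\perp$ and the seed.

Since $Z$ has variance at most 1, there is $t_2$, independent of $M$, with $P(|Z|>t_2)\le p_0/8$. Put $t_3=2t_1+t_2+1$. On $\mathcal E\cap\{|Z|\le t_2\}$, we have $f^*=f^\circ$, and the $f^\perp$-measurable event
$$\mathcal G=\{\Psi(-t_3)=f^\circ,\ \Psi(t_3)\ge f^\circ+1\}$$
occurs. Now $P(\mathcal E,\,O\in I')=p_0/2$. Removing the two exceptional events, each of probability at most $p_0/8$, gives
$$\int_{I'}P(\mathcal G\cap\mathcal U_{f^\circ+y})\,dy\ge p_0\Delta/4.\tag{15}$$
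On $\mathcal G$, Eq.(13) gives, for all Borel $B\subseteq[0,1]$,
$$P(f^*-f^\circ\in B\mid f^\perp,\text{seed})\ge q_M|B|,\qquad q_M=e^{-C_1M^{1/\alpha}},\tag{16}$$
where $C_1$ depends only on the prior.

### D.4. Proof of Part (a)

Take $I=[-\Delta,0]$ and $I'=[-\Delta/2,0]$, so that the input is $l$. Suppose that Eq.(14) holds.

If $f^*-f^\circ\in[\Delta/4,\Delta/2]$, the conditional density of $l$ given $f$ equals $1/\Delta$ throughout $f^\circ+I'$. By Eqs.(15) and (16),
$$P\big(f^*-f^\circ\in[\Delta/4,\Delta/2],\ \mathcal U_l\big)\ge q_M\cdot\frac\Delta4\cdot\frac1\Delta\cdot\frac{p_0\Delta}4.$$
On this event, each of the first $n$ queries costs at least $\Delta/4$. Thus, whether or not Eq.(14) holds,
$$ER_n\ge\min\Big\{\frac{p_0M}8,\ \frac{p_0}{64}\,n\Delta^2e^{-C_1M^{1/\alpha}}\Big\}.$$

When $n\Delta^2$ exceeds a sufficiently large constant, choose $M$ as the largest $d$th power with $C_1M^{1/\alpha}\le\frac12\log(n\Delta^2)$. Then $M\ge c\log^\alpha(n\Delta^2)$, and the second term is at least $c\sqrt{n\Delta^2}$. Both terms are therefore at least $c\log^\alpha(e+n\Delta^2)$. Section D.2 covers the remaining values of $n\Delta^2$. ∎

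### D.5. Proof of Part (b)

Suppose that the double supremum is a finite number $C_2$, and fix $M$ with $p_0M/8\ge C_2$. For $j\ge1$, take
$$n=4^j,\qquad\Delta=2^{-j},\qquad I=[0,\Delta],\qquad I'=[\Delta/2,\Delta].$$
The input $u=f^*+O$ is admissible at horizon $n$. Hence Eq.(14) holds, and so does Eq.(15) for some bump.

Now run the same strategy with the exact input $u=f^*$. Applying Eq.(16) to $B=\{y\in I':\mathcal U_{f^\circ+y}\text{ occurs}\}$ and using Eq.(15), we get
$$P\big(f^*-f^\circ\in I',\ \mathcal U_{f^*}\big)\ge q_Mp_0\Delta/4.$$
On this event, each of the first $n$ queries costs at least $\Delta/2$. With the exact input, it follows that
$$E[R_{4^j}-R_{4^{j-1}}]\ge\frac{3n}4\cdot\frac\Delta2\cdot\frac{q_Mp_0\Delta}4=\frac{3q_Mp_0}{32}.$$
This run does not depend on $j$, so summing over $j$ gives $ER_n\to\infty$. The exact input is admissible at every horizon, which contradicts $C_2<\infty$. ∎
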